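\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cP}{\mathcal{P}}

\title{The Last Success Problem with Samples:\\ Sharp Bounds and the Price of Worst-Case Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the last success problem, one watches independent Bernoulli trials and tries to stop on the last success. Yoshinaga and Kawase showed that $m$ samples from each trial suffice to come within $O(m^{-1/4})$ of the worst-case winning probability under complete information, which is $1/e$ when the odds sum to at least one. We replace this bound by sharp ones, and we also compete with the complete-information optimum of each individual instance. For all sufficiently large $m$, we give a deterministic policy with two properties. It wins with probability at least $(m/(m+1))^{m+1}$ when the odds sum to at least one, and it obtains a $1-(1+o(1))\sqrt{\log m/m}$ fraction of the optimum on every instance. The first bound is best possible, and the second is best possible given the first. Without the worst-case requirement, the best fraction is $1-(0.3399\ldots+o(1))/\sqrt m$. We also determine the best fraction, to first order, when a worst-case loss $O(m^{-\beta})$ is allowed for a fixed $\beta\in(1/2,1]$. Finally, when the sum of the odds is known to be at least a fixed $R\in(0,1)$, we show that the least worst-case loss is exponentially small in $m$, and we find the exponent.
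\end{abstract}

\section{Introduction}
A courier on a long route wants to refuel at the last open station before the depot. She does not know how likely each station is to be open, but she has the logs of $m$ earlier trips. She may ask two things of a rule based on these logs. It should succeed as often as possible on the most difficult route. It should also do, on her own route, almost as well as a driver who knows the probabilities. This paper determines how far the two demands can be met together.

The underlying model is the \emph{last success problem}. Independent trials with success probabilities $p_1,\dots,p_n$ are revealed in order, and we \emph{win} if we stop on the last success. For known probabilities, Bruss~\cite{B00} proved that it is optimal to stop at the first success after which the remaining \emph{odds} $r_i=p_i/(1-p_i)$ sum to less than one. We write $\OPT(I)$ for the resulting winning probability on an instance $I$. Over the instances whose odds sum to at least $R$, the infimum of $\OPT(I)$ is~\cite{B00,B03}
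\[
f(R)=\begin{cases}Re^{-R}&\text{if }R\le1,\\ 1/e&\text{if }R\ge 1.\end{cases}
\]

Yoshinaga and Kawase~\cite{YK24} introduced the version in which the probabilities are unknown and $m$ samples of each trial are given. For $m=1$, they found a deterministic policy that wins with probability at least $1/4$ if $R\ge(\sqrt3-1)/2$, matching an upper bound of Nuti and Vondr\'ak~\cite{NV23}. For general $m$, they proved the following.

\begin{thm}[Yoshinaga and Kawase~\cite{YK24}]\label{thm:YK}
With $m$ samples from each trial, one can win with probability at least $f(R)-O(m^{-1/4})$ on every instance whose odds sum to at least $R$.
\end{thm}

They also showed that a loss of order $e^{-2m}$ is unavoidable for $R=\infty$. Apart from the gap between these bounds, Theorem~\ref{thm:YK} never promises more than $1/e$, although $\OPT(I)$ can be as large as $1$. We therefore also study the \emph{competitive ratio} of a policy, that is, the largest fraction of $\OPT(I)$ that it obtains on every instance $I$.

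\paragraph*{Our Contributions}
All our bounds are independent of the number of trials. Let $\Phi$ be the standard normal distribution function, and put
\[
v_m=\Big(\frac{m}{m+1}\Big)^{m+1}=\frac1e-\frac1{2em}+O(m^{-2}),\qquad
\kappa=\max_{u>0}u\Phi(-u)\approx0.16997.
\]

Our main result is a deterministic policy that, for all sufficiently large $m$, wins with probability at least $v_m$ whenever the odds sum to at least one, and has competitive ratio $1-(1+o(1))\sqrt{\log m/m}$ over all instances (Theorem~\ref{thm:main}). No policy guarantees more than $v_m$ (Proposition~\ref{prop:upper}). The logarithm cannot be removed, and the leading constant cannot be reduced. More generally, for each fixed $\beta\in(1/2,1]$, the best competitive ratio compatible with a guarantee of $1/e-O(m^{-\beta})$ for $R\geq1$ is
\[
1-(1+o(1))\sqrt{(2\beta-1)\log m/m}
\]
(Theorems~\ref{thm:main} and~\ref{thm:price}).

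If no worst-case guarantee is imposed, the best competitive ratio is $1-(2\kappa+o(1))/\sqrt m$, and the least additive loss against $\OPT(I)$ is $(\kappa+o(1))/\sqrt m$. Bruss's policy with estimated odds attains both (Theorem~\ref{thm:SEO}). Hence worst-case optimality multiplies the relative loss by a factor of order $\sqrt{\log m}$.

For a fixed $R\in(0,1)$ known to the policy, we show that the term $O(m^{-1/4})$ in Theorem~\ref{thm:YK} can be replaced by $\exp(-(R'-1)(R'-R)m+o(m))$, where $R'>1$ solves $R'e^{-R'}=Re^{-R}$. This exponent is optimal (Theorem~\ref{thm:small}).

The main policy starts from a rule that guarantees $v_m$ and overrules it only when the estimated odds clearly disagree with it. The difficulty is that the guarantee leaves no room for mistaken corrections. We show that the starting rule earns a surplus above $v_m$ from trials that succeed in several observations, and that this surplus exceeds the expected cost of the mistakes.

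\subsection{Related work}
Correa et al.~\cite{CCFOT} studied the adversarial order secretary problem in which each element is sampled independently with probability $p$. They showed that the $k$th largest sample, with $k=\lfloor 1/(1-p)\rfloor$, is an optimal threshold and gives winning probability $kp^k(1-p)$. At $p=m/(m+1)$ this equals $v_m$. Our starting rule and Proposition~\ref{prop:upper} adapt their result, and the case $m=1$ of Nuti and Vondr\'ak~\cite{NV23}, to the present model. They serve here as a baseline. The technique of pooling all observations before deciding which ones are samples is taken from~\cite{NV23,RWW20}, and the use of Ramsey's theorem goes back to Moran, Snir, and Manber~\cite{MSM85}.

Bruss and Louchard~\cite{BL09} considered estimating an unknown parameter from the actual sequence. For identical trials with $p\ge p_0$, where $p_0\in(0,1/2)$ is fixed, and without samples, Paindaveine~\cite{P26} proved that the least additive loss is $(\kappa/2+o(1))/\sqrt n$ and that the plug-in rule attains it. This is the closest predecessor of Theorem~\ref{thm:SEO}. We use the same normal approximation near indifference and the same two-point lower bound, but our upper bound must hold for arbitrarily many different probabilities. In our model, the additive \emph{order} $m^{-1/2}$ already follows from standard uniform convergence over thresholds. What Theorem~\ref{thm:SEO} adds is the multiplicative form and the sharp constants. For the prophet inequality with bounded independent values, Jin et al.~\cite{JKMS24} obtained additive loss $O(m^{-1/2})$ against the optimal online policy.

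Limiting how far one rule may depart from another is a classical statistical idea~\cite{EM71}. The proof of Theorem~\ref{thm:price} follows the pattern of constrained risk inequalities~\cite{BL96}, which explain similar logarithms in adaptive estimation.

\section{Preliminaries}
\subsection{Model}
Let $[n]=\{1,\dots,n\}$ and $M=m+1$. An instance $I=(p_1,\dots,p_n)$ generates $M$ independent \emph{rows}, each consisting of $n$ independent trials with these success probabilities. One row is the \emph{actual} sequence $X_1,\dots,X_n$, and the other $m$ rows are the samples. A policy $\cP$, which may be randomized, sees the samples first and then the actual sequence one trial at a time. We denote its winning probability by $\cP(I)$, and define its \emph{guarantee} and competitive ratio by
\[
G_R(\cP)=\inf\Big\{\cP(I):\sum_i r_i\ge R\Big\},\qquad
\CR(\cP)=\inf_{I:\,\OPT(I)>0}\frac{\cP(I)}{\OPT(I)}.
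\]
Here $r_i=\infty$ if $p_i=1$. Both $\cP(I)$ and $\OPT(I)$ are continuous in $I$, so we assume that all $p_i<1$ when proving that a policy performs well. Logarithms are natural. Asymptotic notation refers to $m\to\infty$ and is uniform over instances. Its constants may depend on parameters that are declared fixed.

Let $S_j$ be the number of successes among the samples of trial $j$, and put $\hat r_j=S_j/(M-S_j)$. Note that $\hat r_j\ge S_j/m$. For $0\le t\le n$, the following quantities describe the trials \emph{strictly after} $t$:
\[
Q_t=\prod_{j>t}(1-p_j),\qquad R_t=\sum_{j>t}r_j,\qquad \hat R_t=\sum_{j>t}\hat r_j,\qquad T_t=\sum_{j>t}S_j.
\]
Since $1/Q_t=\prod_{j>t}(1+r_j)$, we have $e^{-R_t}\le Q_t\le1/(1+R_t)$. The probability of exactly one actual success after $t$ is $Q_tR_t$. The probability that $t$ is the last actual success is $w_t=p_tQ_t=Q_t-Q_{t-1}$.

\subsection{Basic observations}
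A \emph{threshold policy} chooses $\tau\in[n+1]$ before seeing the actual sequence, \emph{accepts} the indices $t\ge\tau$, and stops at the first actual success with an accepted index.

\begin{lemma}\label{lem:sum}
Every threshold policy satisfies
\begin{equation}\label{eq:sum}
\cP(I)=\sum_{t=1}^n w_t(1-R_t)\Pr[t\text{ is accepted}].
\end{equation}
Moreover, $\OPT(I)=\sum_tw_t(1-R_t)^+$, and for $0<\eta<1$,
\begin{equation}\label{eq:mass}
\sum_tw_t|1-R_t|\le2\,\OPT(I),\qquad
\sum_{t:\,R_t\ge1-\eta}w_t\le\frac{\min\{\OPT(I),1/2\}}{1-\eta}.
\end{equation}
\end{lemma}
\begin{proof}
Lowering a fixed threshold from $t+1$ to $t$ changes the winning probability by $p_t(Q_t-Q_tR_t)=w_t(1-R_t)$. This proves \eqref{eq:sum}, also when $p_1=1$. Bruss's theorem then gives the formula for $\OPT(I)$. The first inequality in \eqref{eq:mass} follows from $\sum_tw_t(1-R_t)=Q_0R_0\ge0$. For the second, let $u$ be the last index in the sum, if there is one. The sum is at most $Q_u$, and we have $Q_u\le1/(1+R_u)$ and $Q_uR_u\le\OPT(I)$.
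\end{proof}

Two of our impossibility results use the instance $I_{\lambda,n}$, which consists of $n$ trials with odds $\lambda/n$ each. As $n\to\infty$, we have
$\OPT(I_{\lambda,n})=\max_{k\le n}(k\lambda/n)(1+\lambda/n)^{-k}\to f(\lambda)$.
Define $d(\lambda,\lambda')=\lambda\log(\lambda/\lambda')-\lambda+\lambda'$.

\begin{lemma}\label{lem:change}
Fix $k$. For each $n$, let $E_n$ be an event determined by $k$ rows of $I_{\lambda,n}$ and independent randomness, through a rule that does not depend on $\lambda$. Along some subsequence of $n$, the probability of $E_n$ has a limit $\alpha(\lambda)$ for every $\lambda>0$. For all $\lambda,\lambda'>0$ and $h>k\,d(\lambda,\lambda')$,
\[
\alpha(\lambda)\le e^h\alpha(\lambda')+\frac{k\lambda\log^2(\lambda/\lambda')}{(h-k\,d(\lambda,\lambda'))^2}.
\]
\end{lemma}
\begin{proof}
The conditional probability of $E_n$, given that the rows contain $j$ successes in total, does not depend on $\lambda$. Take a subsequence along which it has a limit $\varphi(j)$ for every $j$. Then $\alpha(\lambda)=\E\varphi(N)$, where $N$ is Poisson with mean $k\lambda$. The log-likelihood ratio against mean $k\lambda'$ is $\Lambda=N\log(\lambda/\lambda')-k\lambda+k\lambda'$. It has mean $k\,d(\lambda,\lambda')$ and variance $k\lambda\log^2(\lambda/\lambda')$. Since $\alpha(\lambda)\le e^h\alpha(\lambda')+\Pr[\Lambda>h]$, Chebyshev's inequality completes the proof.
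\end{proof}

We next verify that $v_m$ is an upper bound on the guarantee.

\begin{prop}\label{prop:upper}
For every $m\ge1$, every policy satisfies $G_\infty(\cP)\le v_m$.
\end{prop}
\begin{proof}
Fix $z\in(0,1)$ and consider the following game. A word has length $k\ge0$ with probability $(1-z)z^k$, and its letters are independent and uniform in $\{0,\dots,m\}$. The player is shown the subword of nonzero letters, reads the word from the left, and must stop on the last $0$.

Put $\xi=z/M$. Given the subword, the numbers of zeros in its gaps, including the two ends, are independent, and each equals $i$ with probability $(1-\xi)\xi^i$. Hence the optimal winning probability with $k$ gaps remaining satisfies $U_0=0$ and
\[
U_k=\xi\max\{(1-\xi)^k,U_k\}+(1-\xi)U_{k-1}.
\]
Thus $U_k$ is either $U_{k-1}$ or $\xi(1-\xi)^k+(1-\xi)U_{k-1}$, and induction gives $U_k\le\max_{i\le k}i\xi(1-\xi)^i$. The value of the game is therefore at most $u(z)=\max_{i\ge0} i\xi(1-\xi)^i$, where $i$ ranges over the integers. This tends to $v_m$ as $z\to1$.

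Fix $\epsilon>0$. Take $\ell$ trials with success probability $p$, where $\ell\ge0$ is geometric with mean $z/((1-z)(1-(1-p)^M))$. The number of these trials that succeed in at least one row is distributed as the length of the word. Label the actual row $0$ and the sample rows $1,\dots,m$. Choosing $p$ small and then $L$ large, we obtain a coupling in which the following holds with probability at least $1-\epsilon$: we have $\ell\le L$, no trial succeeds in two rows, and the rows of the successes spell the word.

Now consider $\cP$ on instances of length $n$ with $p_1=1$. At an actual success after trial $1$, its information consists of two parts. One is the set $A\subseteq\{2,\dots,n\}$ of trials at which it has seen a success in some row. The other is a \emph{pattern}, namely the table of values seen at these trials, with indices replaced by their ranks in $A$. For each size of $A$ there are finitely many patterns. Color each $A$ with $|A|\le L$ by the list of conditional stopping probabilities for all patterns, rounded down to multiples of $\epsilon/L$. By Ramsey's theorem, for large $n$ there is a set $H$ of size $L$ whose subsets have colors depending only on their size.

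If $\ell\le L$, place the $\ell$ trials on the first $\ell$ elements of $H$, and set all other probabilities except $p_1$ to zero. Rounding changes the winning probability by at most $\epsilon$, and the rounded decisions after trial $1$ define a strategy for the game. When the coupling succeeds, stopping at trial $1$ wins only if the word has no $0$. Therefore
\[
(1-\epsilon)G_\infty(\cP)\le u(z)+\frac{1-z}{1-zm/M}+2\epsilon.
\]
Let $\epsilon\to0$ and then $z\to1$.
\end{proof}

\section{Competing with the optimum of each instance}
The \emph{Sum the Estimated Odds (SEO)} policy accepts $t$ if and only if $\hat R_t\le1$. Although it estimates every trial separately, its loss does not grow with $n$.

\begin{thm}\label{thm:SEO}
On every instance $I$, the SEO policy wins with probability at least
\[
\OPT(I)-\Big(\frac{2\kappa}{\sqrt m}+O(m^{-2/3})\Big)\min\{\OPT(I),1/2\}.
\]
Conversely, every policy satisfies $\sup_I(\OPT(I)-\cP(I))\ge(\kappa-o(1))/\sqrt m$ and $\CR(\cP)\le1-(2\kappa-o(1))/\sqrt m$.
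\end{thm}

We begin with an expansion of $\hat r_j$ whose error terms can be summed over any number of trials.

\begin{lemma}\label{lem:est}
If $p_j\le2/3$, then
\[
\hat r_j=r_j+\frac{S_j-mp_j}{m(1-p_j)^2}+\Delta_j,\qquad
\E\Delta_j=-r_jp_j^m,\qquad \E\Delta_j^2=O(p_j^2/m^2).
\]
\end{lemma}
\begin{proof}
We drop the subscript. The identity $\binom mi\frac{i}{M-i}=\binom m{i-1}$ gives $\E\hat r=r(1-p^m)$, and hence the formula for $\E\Delta$. With $Z=S-mp$, direct calculation yields
\[
\Delta=\frac{\Xi}{m(1-p)^2(M-S)},\qquad
\Xi=Z^2-Z-mp(1-p)=S(S-1)-2mpS+mMp^2.
\]
We have $\E\Xi^2=O(m^2p^2)$. For $mp\ge1$, this follows from the first expression and $\E Z^4=O(m^2p^2)$. For $mp<1$, it follows from the second expression and $\E[S^2(S-1)^2]\le7m^2p^2$. On the event $S\le5m/6$ we have $|\Delta|=O(|\Xi|/m^2)$. On its complement we have $|\Delta|=O(m)$, and the complement has probability at most
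$\binom m2p^2\Pr[\mathrm{Bin}(m-2,2/3)>5m/6-2]\le p^2e^{-\Omega(m)}$.
\end{proof}

If $R_t\le2$, the lemma applies to all $j>t$. Summing gives $\hat R_t-R_t=Z_t+\Delta^{(t)}$, where $Z_t$ is a sum of independent centered terms bounded by $9/m$ in absolute value, and
\begin{equation}\label{eq:var}
\frac{R_t}m\le\Var Z_t=\frac1m\sum_{j>t}r_j(1+r_j)^2\le\frac{R_t(1+R_t)^2}m,\qquad
\E(\Delta^{(t)})^2=O(m^{-2}).
\end{equation}
Consequently,
\begin{equation}\label{eq:cheb}
\E(\hat R_t-R_t)^2=O(1/m)\ \text{ if }R_t\le2,\qquad
\Pr[\hat R_t\le3/2]=O(1/m)\ \text{ if }R_t\ge2.
\end{equation}
The second bound reduces to the case $R_t=2$, because $\hat R_t$ is stochastically increasing in each $p_j$.

Call a threshold policy \emph{$\theta$-accurate} if it accepts every $t$ with $\hat R_t\le1-\theta$ and rejects every $t$ with $\hat R_t>1+\theta$.

\begin{lemma}\label{lem:acc}
If $0\le\theta\le m^{-1/6}/2$, then every $\theta$-accurate policy satisfies
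\[
\OPT(I)-\cP(I)\le\big(1+O(m^{-1/6})\big)\Big(\theta+\frac{2\kappa}{\sqrt m}\Big)\min\{\OPT(I),1/2\}.
\]
\end{lemma}
\begin{proof}
Put $\eta=m^{-1/6}$ and $x_t=|1-R_t|$. Let $\epsilon_t$ be the probability of rejecting $t$ if $R_t<1$, and of accepting $t$ otherwise. By Lemma~\ref{lem:sum}, the loss equals $\sum_tw_tx_t\epsilon_t$. Such an error requires $\hat R_t-R_t\ge x_t-\theta$ in the first case, and $R_t-\hat R_t\ge x_t-\theta$ in the second.

If $x_t>\eta$, then \eqref{eq:cheb} gives $\epsilon_t=O(1/(m\eta^2))=O(m^{-2/3})$. By \eqref{eq:mass}, these indices contribute $O(m^{-2/3})\OPT(I)$.

Suppose that $x_t\le\eta$. Put $h=m^{-2/3}$ and $\sigma^2=\Var Z_t$. By \eqref{eq:var}, we have $\sigma\le(2+O(\eta))/\sqrt m$ and $\Pr[|\Delta^{(t)}|>h]=O(m^{-2/3})$. The Berry--Esseen theorem for $Z_t$ gives
\[
\epsilon_t\le\Phi\Big(-\frac{x_t-\theta-h}{\sigma}\Big)+O(m^{-1/2}).
\]
By the definition of $\kappa$,
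\[
x_t\epsilon_t\le\theta+h+\kappa\sigma+O(\eta m^{-1/2})\le\theta+\frac{2\kappa}{\sqrt m}+O(m^{-2/3}).
\]
Multiply by $w_t$ and apply the second inequality in \eqref{eq:mass}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SEO}]
The first statement is Lemma~\ref{lem:acc} with $\theta=0$. For the converse, let $u$ attain $\kappa$ and consider the two instances $(1,(1\pm u/\sqrt m)/2)$. Both have optimum $1/2+o(1)$. They require opposite decisions at the first trial, and the wrong decision costs at least $u/\sqrt m$. By the Neyman--Pearson lemma, the sum of the two error probabilities is minimized by following the majority of the samples of trial $2$. By the central limit theorem, this minimum tends to $2\Phi(-u)$. Thus the loss on one of the two instances is at least $(\kappa-o(1))/\sqrt m$.
\end{proof}

\section{Keeping the worst-case guarantee}
This section proves our main theorem and its converse.

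\begin{thm}\label{thm:main}
Fix $\beta\in(1/2,1]$. For all sufficiently large $m$, there is a deterministic threshold policy $\cP$ with
\[
\CR(\cP)\ge1-\frac{\sqrt{(2\beta-1)\log m}+O(1)}{\sqrt m}
\qquad\text{and}\qquad
G_1(\cP)\ge\begin{cases}v_m&\text{if }\beta=1,\\ 1/e-o(m^{-\beta})&\text{if }\beta<1.\end{cases}
\]
\end{thm}

\begin{thm}\label{thm:price}
Fix $\beta\in(1/2,1]$. If policies $\cP_m$ with $m$ samples satisfy $G_\infty(\cP_m)\ge1/e-O(m^{-\beta})$, then
$\CR(\cP_m)\le1-(1-o(1))\sqrt{(2\beta-1)\log m/m}$.
\end{thm}

Since $G_1\le G_R\le G_\infty$ for $R\ge1$, the two theorems match for every $R\in[1,\infty]$.

\subsection{The pooled policy and its surplus}
The \emph{pooled policy} draws independent $J_t$ uniformly from $\{0,\dots,S_t\}$, and accepts $t$ if $T_t+J_t<m$. In other words, it puts the threshold at the $m$th last success of all sample rows together, with ties broken at random. Its competitive ratio does not tend to one: on the instance $(1,1/4)$ its winning probability tends to $5/8$, whereas the optimum is $3/4$.

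Let $K_t=S_t+X_t$ and $N_t=\sum_{j>t}K_j$ count successes in all $M$ rows. Define
\[
b_t=\min\{K_t,(m-N_t)^+\},\qquad \Gamma_t=\frac1{eM^2}\,\E\binom{b_t}2,\qquad \Gamma=\sum_{t=1}^n\Gamma_t.
\]
Thus $b_t$ of the last $m$ successes in all rows belong to trial $t$.

\begin{lemma}\label{lem:surplus}
For every $m\ge1$ and every instance with $R_0\ge1$, the pooled policy wins with probability at least $v_m+\Gamma$.
\end{lemma}
\begin{proof}
Prepend a trial with success probability one. Since $R_0\ge1$, this adds a nonpositive term to \eqref{eq:sum}. It changes neither the other terms nor $\Gamma_1,\dots,\Gamma_n$. It therefore suffices to treat the longer instance, which always has at least $m$ sample successes and at least $M$ successes in total.

List the successes of all rows, starting from the last trial and using a uniformly random order within each trial. When $X_t=1$, we may take $J_t$ to be the number of sample successes of trial $t$ listed before the actual one. An actual success is then accepted if and only if fewer than $m$ sample successes precede it in the list. Hence the policy wins if and only if exactly one of the first $M$ entries is actual, and this entry is not the $M$th.

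Condition on all $K_t$, and partition the first $M$ entries into blocks according to their trials. The blocks are independent, each contains at most one actual entry, and each entry is actual with probability $q=1/M$. These rules define a winning probability $F$ for any partition of $M$ entries. For the partition into singletons, $F=mq(1-q)^m=v_m$.

Take a largest block, of size $c\ge2$, and turn one of its entries other than the $M$th into a singleton. The sizes $c_i\le c$ of the other blocks sum to $M-c$, so
\[
\rho=\sum_i\frac{c_i}{M-c_i}\le1.
\]
Let $A_0$ be the probability that the other blocks have no actual entry. Let $A_1$ be the probability that they have exactly one, which is not the $M$th. Then $A_0\ge e^{-\rho}\ge1/e$ and $A_1\le\rho A_0\le A_0$. Define $B_0$ and $B_1$ in the same way for the $c$ entries of the chosen block, so that $F=A_1B_0+A_0B_1$.

The split increases $B_0$ by $(c-1)q^2$. It decreases $B_1$ by $(2c-3)q^2$ if the block contains the $M$th entry, and by $(2c-2)q^2$ otherwise. Thus $F$ decreases by at least $(c-2)q^2/e$ or $(c-1)q^2/e$, respectively. In both cases this is $q^2/e$ times the number of pairs among the first $m$ entries that the split separates. Repeating until only singletons remain shows that initially $F\ge v_m+(q^2/e)\sum_t\binom{b_t}2$. Taking expectations proves the lemma.
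\end{proof}

We will use the surplus in the following form.

\begin{lemma}\label{lem:gamma}
There is an absolute constant $c>0$ such that
$\Gamma_t\ge c\min\{p_t,y/m\}^2\Pr[N_t\le m-y]$ for all $t\in[n]$ and all real $y\ge2$.
\end{lemma}
\begin{proof}
The event $N_t\le m-y$ is independent of $K_t$ and implies $b_t\ge\min\{K_t,y\}$. If $Mp_t\ge2$, then $K_t\ge\lfloor Mp_t\rfloor\ge\max\{2,Mp_t/2\}$ with probability at least $1/2$, and we use $\binom b2\ge b^2/4$ for $b\ge2$. If $Mp_t<2$, we use $\Pr[K_t=2]\ge e^{-2}\binom M2p_t^2$.
\end{proof}

The probability in Lemma~\ref{lem:gamma} can be arbitrarily small, so an absolute bound on the probability of a mistake will not suffice. We need to compare two tails of the same variable.

\begin{lemma}\label{lem:tail}
Let $N$ be a sum of independent Bernoulli variables with parameters less than one. Let $1\le k\le a$ be integers and let $z\ge0$. If $\E N\ge a(1+z)+1$, then
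\[
\Pr[N\le a-k]\le(1+z)^{-k}e^{-k(k-1)/(2a)}\Pr[N\le a].
\]
\end{lemma}
\begin{proof}
The numbers $\pi_j=\Pr[N=j]$ are proportional to the elementary symmetric polynomials of the odds. By Newton's inequalities, $j\pi_j/\pi_{j-1}$ is nonincreasing on the support. By Darroch's theorem~\cite{D64}, a mode $\nu$ of $N$ satisfies $|\nu-\E N|\le1$, so $\nu\ge a(1+z)$. For $1\le j\le\nu$ we obtain $j\pi_j/\pi_{j-1}\ge\nu\pi_\nu/\pi_{\nu-1}\ge\nu$. Hence, for $0\le j\le a-k$,
\[
\frac{\pi_j}{\pi_{j+k}}\le\prod_{i=1}^k\frac{j+i}\nu\le(1+z)^{-k}\prod_{i=0}^{k-1}\Big(1-\frac ia\Big)\le(1+z)^{-k}e^{-k(k-1)/(2a)}.
\]
Multiply by $\pi_{j+k}$ and sum over $j$.
\end{proof}

\subsection{Clipping the threshold}
Fix $\beta\in(1/2,1]$, assume that $m$ is large, and put
\[
\gamma=2\beta-1,\qquad \theta=\frac{\sqrt{\gamma\log m}+7}{\sqrt m}.
\]
The \emph{clipped policy} accepts $t$ if $\hat R_t\le1-\theta$, rejects $t$ if $\hat R_t>1+\theta$, and otherwise follows the pooled policy. It is a threshold policy because $\hat R_t$ is nonincreasing in $t$.

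We make this policy deterministic by using the arrangement of the samples in place of a coin. The pooled policy randomizes only at the index $t$ with $T_t<m\le T_t+S_t$, if there is one, and accepts it with probability $\zeta=(m-T_t)/(S_t+1)$. There are $A=\prod_{j>t}\binom m{S_j}$ tables of samples of the later trials that have the observed counts. Number them $1,\dots,A$ lexicographically, and replace the random decision by acceptance if and only if the observed table has number at most $\zeta A$. Given all the counts, the table is uniform. So the conditional acceptance probability lies in $[\zeta-1/A,\zeta]$.

After clipping, this decision matters only if $1-\theta<\hat R_t\le1+\theta$. In that case every $j>t$ has $\hat r_j\le3/2$, so $S_j\le2m/3$ and $\hat r_j\le3S_j/m$. It follows that $T_t\ge m/6$. Since $\binom mi\ge(m/i)^i$, we get $A\ge(3/2)^{m/6}$. Randomization at $t$ also requires $S_t\ge1$, which has probability at most $mp_t$. Thus, for each $t$, removing the coin does not increase the clipped policy's probability of accepting $t$, and decreases it by at most
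\begin{equation}\label{eq:coin}
mp_t(2/3)^{m/6}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cP$ be the deterministic clipped policy. It is $\theta$-accurate, so Lemma~\ref{lem:acc} gives the competitive ratio.

For the guarantee, take an instance with $R_0\ge1$, and let $s\in[n]$ be the first index with $R_s<1$. By \eqref{eq:sum}, \eqref{eq:coin}, and Lemma~\ref{lem:surplus},
\begin{equation}\label{eq:budget}
\cP(I)\ge v_m+\Gamma-L_1-L_2-L_3,
\end{equation}
where
\begin{align*}
L_1&=\sum_{t<s}w_t(R_t-1)\Pr[\hat R_t\le1-\theta,\ T_t+S_t\ge m],\\
L_2&=\sum_{t\ge s}w_t(1-R_t)\Pr[\hat R_t>1+\theta,\ T_t<m],\qquad
L_3=m(2/3)^{m/6}\sum_{t\ge s}p_t^2.
\end{align*}
These terms account for wrongly forced acceptances, wrongly forced rejections, and the removal of the coin. We show that their sum is $o(\Gamma)$ if $\beta=1$, and $o(\Gamma)+o(m^{-\beta})$ in general. Since $v_m=1/e-O(1/m)$, the theorem then follows from \eqref{eq:budget}.

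\medskip\noindent\emph{Step 1: a lower bound on the surplus.}
Put $g=1-R_s\in(0,1]$, put $h_t=1-R_t+1/\sqrt m$ for $t\ge s$, and let
\[
D=\sum_{t\ge s}\min\{p_t,h_t\}^2.
\]
For $t>s$ we have $p_t\le r_t<1-R_t$ and $p_t\le1/2$. Also, $R_{s-1}\ge1$ gives $r_s\ge g$, so $p_s\ge g/2$. Therefore
\begin{equation}\label{eq:D}
D\ge\frac{g^2}4+\sum_{t>s}p_t^2,\qquad D\ge\frac1m\sum_{t\ge s}p_t^2.
\end{equation}
In particular, $L_3=o(D)$.

We claim that $\Pr[N_t\le m-mh_t/2]=\Omega(1)$ for $t\ge s$. The cutoff equals $(m(1+R_t)-\sqrt m)/2$, and $\E N_t\le MR_t$. If $R_t\le1/2$, Markov's inequality bounds the complementary probability by $2/3+o(1)$. If $R_t>1/2$, the cutoff is at least $\E N_t-1-\sqrt m/2$, and $\Var N_t=M\sum_{j>t}r_j(1-p_j)^2\ge M/8$. The claim then follows from the Berry--Esseen theorem. Lemma~\ref{lem:gamma} with $y=mh_t/2$ now gives $D=O(\Gamma)$.

\medskip\noindent\emph{Step 2: the case $D\ge1/\sqrt m$.}
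The events in $L_1$ and $L_2$ require $|\hat R_t-R_t|\ge|1-R_t|+\theta$. If $R_t\le2$, then by \eqref{eq:cheb} the term of index $t$ is at most
\[
w_t\cdot O\Big(\frac{|1-R_t|}{m(|1-R_t|+\theta)^2}\Big)=O\Big(\frac{w_t}{m\theta}\Big).
\]
The terms with $R_t>2$ sum to $O(1/m)$ by \eqref{eq:mass} and \eqref{eq:cheb}. Thus $L_1+L_2=O(1/(m\theta))=o(1/\sqrt m)=o(D)$, which settles this case. From now on, assume that $D<1/\sqrt m$.

\medskip\noindent\emph{Step 3: forced rejections.}
Let $H=\sum_{j>s}(\hat r_j-S_j/m)$. Its summands are nonnegative, so every event in $L_2$ implies $H>\theta$. By Lemma~\ref{lem:est} and \eqref{eq:D},
\[
\E H\le\sum_{j>s}(r_j-p_j)\le2D\le\theta/2.
\]
Up to an additive constant, the $j$th summand equals $((1-p_j)^{-2}-1)(S_j-mp_j)/m+\Delta_j$, whose variance is $O(p_j^2/m)$. Hence $\Pr[H>\theta]=O(D/(m\theta^2))=o(D)$. Since $\sum_{t\ge s}w_t(1-R_t)=\OPT(I)\le1$, we obtain $L_2=o(D)$.

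\medskip\noindent\emph{Step 4: forced acceptances.}
Fix $t<s$ and put $x=\min\{1,R_t-1\}$. We first bound $\E N_t$ from below. The odds of trials $t+1,\dots,s$ sum to at least $x+g$. Since $r\mapsto r/(1+r)$ is increasing and subadditive,
\[
\sum_{j=t+1}^sp_j\ge\frac{x+g}{1+x+g}=\frac g{1+g}+\frac{x}{(1+g)(1+x+g)}\ge g-g^2+\frac x6.
\]
Moreover, $\sum_{j>s}p_j\ge1-g-2\sum_{j>s}p_j^2$. With \eqref{eq:D}, this gives
\begin{equation}\label{eq:mean}
\E N_t\ge m\Big(1+\frac x6-4D\Big)\ge m\Big(1+\frac x6\Big)-4\sqrt m.
\end{equation}

Let $\ell_t$ be the term of index $t$ in $L_1$. Since $\hat R_t\ge T_t/m$, its event implies the two independent events $T_t\le m-m\theta$ and $S_t\ge m\theta$. The second has probability at most $\min\{1,p_t/\theta\}$. Next, $w_t(R_t-1)\le p_tx\,Q_tR_t$, where $Q_tR_t$ is the probability of exactly one actual success after $t$. The actual row is independent of the samples, so
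\[
\ell_t\le p_t\min\{1,p_t/\theta\}\cdot x\Pr[N_t\le M-m\theta].
\]
Set $a=\lfloor m-5\sqrt m\rfloor$ and $k=\lfloor m\theta-6\sqrt m\rfloor$. Then $a-k\ge M-m\theta>0$ and $k-1\ge\sqrt{\gamma m\log m}$. By \eqref{eq:mean}, Lemma~\ref{lem:tail} applies with $z=x/6$. We have $x(1+x/6)^{-k}\le6/k$ and $e^{-k(k-1)/(2a)}\le m^{-\gamma/2}$. Since $(\gamma+1)/2=\beta$, it follows that
\begin{equation}\label{eq:term}
\ell_t\le O\Big(\frac{m^{-\beta}}{\sqrt{\log m}}\Big)\,p_t\min\{1,p_t/\theta\}\Pr[N_t\le a].
\end{equation}

Suppose that $\beta=1$. We have $p_t\min\{1,p_t/\theta\}\le m\min\{p_t,1/\sqrt m\}^2$. Hence \eqref{eq:term} and Lemma~\ref{lem:gamma} with $y=5\sqrt m$ give $\ell_t=O(\Gamma_t/\sqrt{\log m})$, and so $L_1=o(\Gamma)$.

For general $\beta$, independence of $K_t$ and $N_t$ gives
\[
\sum_tp_t\Pr[N_t\le a]=\frac1M\,\E\sum_{t:\,N_t\le a}K_t\le\frac{a+M}M\le2.
\]
Summing \eqref{eq:term} therefore gives $L_1=o(m^{-\beta})$.
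\end{proof}

\subsection{The price of the guarantee}
A policy with a strong guarantee can rarely afford to stop when the remaining odds are slightly above one. We show that it must then also continue when they are noticeably below one.

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Put $\gamma=2\beta-1$. Consider a trial with success probability one followed by $I_{\lambda,n}$. For each $m$, apply Lemma~\ref{lem:change} with $k=m$ to the event that $\cP_m$ stops at the first trial. Along the resulting subsequence of $n$, the upper limit of the winning probability is at most
\begin{equation}\label{eq:first}
\alpha(\lambda)e^{-\lambda}+(1-\alpha(\lambda))f(\lambda).
\end{equation}
For $\lambda_+=1+1/\sqrt m$, this equals $1/e-\alpha(\lambda_+)\Theta(m^{-1/2})$. The assumed guarantee thus implies $\alpha(\lambda_+)=O(m^{-\gamma/2})$.

Fix $\epsilon\in(0,1)$ and let $\lambda_-=1-(1-\epsilon)\sqrt{\gamma\log m/m}$. Taylor expansion gives
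\[
m\,d(\lambda_-,\lambda_+)=\big((1-\epsilon)^2+o(1)\big)\frac{\gamma\log m}2,\qquad
m\lambda_-\log^2(\lambda_-/\lambda_+)=O(\log m).
\]
Lemma~\ref{lem:change} with $h=(1-\epsilon)\gamma(\log m)/2$ yields $\alpha(\lambda_-)=O(m^{-\epsilon\gamma/2})+O(1/\log m)=o(1)$. At $\lambda_-$, the optimum tends to $e^{-\lambda_-}$. Dividing \eqref{eq:first} by this value gives
\[
\CR(\cP_m)\le1-(1-\alpha(\lambda_-))(1-\lambda_-)=1-(1-\epsilon-o(1))\sqrt{\gamma\log m/m}.
\]
Since $\epsilon$ was arbitrary, the theorem follows.
\end{proof}

\section{Lower bounds on the odds below one}
It remains to sharpen Theorem~\ref{thm:YK} for $R<1$. In this section the policy may depend on $R$.

\begin{thm}\label{thm:small}
Fix $R\in(0,1)$, and let $R'>1$ satisfy $R'e^{-R'}=Re^{-R}$. Then, over the policies with $m$ samples,
\[
\sup_{\cP}G_R(\cP)=Re^{-R}-\exp\big(-(R'-1)(R'-R)m+o(m)\big).
\]
\end{thm}

The number $R'$ appears because stopping at the first success wins with probability $Q_0R_0\ge R_0e^{-R_0}$, which is at least $f(R)$ for all $R_0\in[R,R']$. A policy has to deviate from this rule only when the odds sum to more than $R'$.

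\begin{proof}
Since $\log(R'/R)=R'-R$, we have $(R'-1)(R'-R)=d(R',R)$.

\medskip\noindent\emph{Upper bound on the guarantee.}
Suppose that $G_R(\cP)\ge f(R)-\delta$. Let $E$ be the event that an actual success occurs and $\cP$ does not stop at the first one. Apply Lemma~\ref{lem:change} to $E$ with $k=M$.

On $I_{R,n}$, it is optimal to stop at the first success. If it occurs at $t$, stopping wins with probability $Q_t$, and any other action wins with probability at most $Q_tR_t$. The difference is at least $e^{-R}(1-R)$. Since $\OPT(I_{R,n})\to f(R)$, we get $\alpha(R)\le\delta e^R/(1-R)$.

Now fix $\lambda>R'$ and $\epsilon>0$. A win outside $E$ requires exactly one actual success, so $\alpha(\lambda)\ge f(R)-\delta-\lambda e^{-\lambda}$. Lemma~\ref{lem:change} with $h=M(d(\lambda,R)+\epsilon)$ gives
\[
f(R)-\lambda e^{-\lambda}-O(1/m)\le\delta\Big(1+\frac{e^{h+R}}{1-R}\Big).
\]
The left-hand side tends to a positive constant, so $\delta=\Omega(e^{-h})$. Letting $\lambda\downarrow R'$ and $\epsilon\downarrow0$ proves this direction.

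\medskip\noindent\emph{Lower bound on the guarantee.}
Fix $\epsilon>0$ so small that $\lambda=(1-2\epsilon)R'>1$. Let $F$ be the event that $T_0\le\lambda m$ and $\max_jS_j\le\epsilon m$. Our policy $\cP$ stops at the first success if $F$ occurs, and follows the SEO policy otherwise. No fixed threshold does better than $\OPT(I)$, so Theorem~\ref{thm:SEO} gives
\begin{equation}\label{eq:mix}
\cP(I)\ge\Pr[F]\,Q_0R_0+(1-\Pr[F])\OPT(I)-O(m^{-1/2}).
\end{equation}
Write $p_*=\max_jp_j$. Since $e^r/(1+r)$ is increasing and at least one for $r\ge0$,
\begin{equation}\label{eq:atom}
Q_0R_0=R_0e^{-R_0}\prod_j\frac{e^{r_j}}{1+r_j}\ge R_0e^{-R_0}\frac{e^{p_*}}{1+p_*}.
\end{equation}

We claim that $G_R(\cP)\ge f(R)-e^{-m(d(\lambda,R)-\epsilon)}$ for all large $m$. Otherwise there are instances violating this bound for infinitely many $m$. Pass to a subsequence of them along which $R_0\to\rho\in[R,\infty]$ and $p_*\to\pi\in[0,1]$. We distinguish three cases.

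First, suppose that $\rho=R$ and $\pi=0$. Then eventually $R\le R_0\le1$, and so $\cP(I)\ge\Pr[F]Q_0R_0\ge\Pr[F]f(R)$. The Chernoff bound for $T_0$, whose mean is at most $mR_0$, and a union bound for the $S_j$ give
\[
1-\Pr[F]\le e^{-m\,d(\lambda,R_0)}+\sum_j2^mp_j^{\epsilon m}
\le e^{-m\,d(\lambda,R_0)}+2^mR_0p_*^{\epsilon m-1}=e^{-m\,d(\lambda,R)+o(m)}.
\]
Hence the claimed bound eventually holds.

Second, suppose that $\rho<R'$ and $(\rho,\pi)\ne(R,0)$. By \eqref{eq:atom}, the lower limit of $Q_0R_0$ exceeds $f(R)$. Since $\OPT(I)\ge Q_0R_0$, inequality \eqref{eq:mix} shows that eventually $\cP(I)>f(R)$.

Third, suppose that $\rho\ge R'$. Then eventually $R_0\ge1$, and so $\OPT(I)\ge1/e$. Moreover, $\Pr[F]\to0$. If $\pi>\epsilon$, this follows from Chebyshev's inequality for the trial with the largest probability. If $\pi\le\epsilon$, it follows from Chebyshev's inequality for $T_0$, because $\Var T_0\le\E T_0$ and $\E T_0/m\ge(1-p_*)R_0$ has lower limit at least $(1-\epsilon)R'>\lambda$. By \eqref{eq:mix}, eventually $\cP(I)\ge1/e-o(1)>f(R)$.

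Each case contradicts the choice of the instances, which proves the claim. Letting $\epsilon\downarrow0$ completes the proof.
\end{proof}

\end{document}
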